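# A note on solvable components of degree zero in linear complementarity problems

Claude

*Autonomous unpublished manuscript*

For an $n\times n$ matrix $A$ and a vector $q$, the linear complementarity problem on the nonnegative orthant asks for a $z$ with

$$z\ge 0,\qquad Az-q\ge 0,\qquad \langle Az-q,z\rangle=0 .$$

The class $J$ of Parida and Sahoo, also known as $R_0$, consists of the matrices for which $q=0$ admits only $z=0$. Call a connected component of $J$ *solvable* if the problem has a solution for every $A$ in it and every $q$. Components of nonzero degree are known to be solvable. We show that they are not the only ones. For all sufficiently large $n$ there are at least $2^{n^3/18000}$ solvable components of degree zero, and the same bound holds in each degree $d$ with $|d|\le 2^{n/7}$. For such $n$ the class $J$ has at most $2^{n^3}$ components, so the exponent has the correct order. The proof uses an identity between cycle products, which keeps the off-diagonal entries positive throughout a component. The construction is probabilistic and needs a very large $n$.

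## 1. Introduction

Let $S$ be a closed, convex cone in $R^n$, and let $S^*$ be the cone of vectors having a nonnegative inner product with all of $S$. We consider the system

$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0. \tag{1.1}$$

If it has a solution for every $q$, then $A$ is called a $Q$-matrix.

Parida and Sahoo [11] called $A$ a $J$-matrix if no nonzero $z\in S$ satisfies $Az\in S^*$ and $z^TAz\le0$. Equivalently, (1.1) has only the zero solution when $q=0$. Their abstract announces that every $J$-matrix is a $Q$-matrix, which fails for $A=-I$ on $R^n_+$. Their Theorem 4.2 (see also Karamardian [7]) assumes in addition that $S$ is pointed and that, for some $p\in\operatorname{int}S^*$, only zero solves (1.1) with $q=-p$. All matrices covered by that theorem lie in one connected component of $J$ (Lemma 3.1). This suggests asking on which other components the announced statement is true. We call a component *solvable* if it consists of $Q$-matrices.

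For $S=R^n_+$, the best answer known to us comes from degree theory: every component of nonzero degree is solvable. See Howe and Stone [6], Gowda [3] and [2, Chapter 6]. Morris [9] constructed matrices of high degree. In some special classes the $Q$-property is equivalent to having degree $\pm1$. Sridhar [13] proved this for matrices of exact order $k$ with $n\ge k+3$, and Pratihar, Gowda and Sivakumar [12] for bidiagonal southwest matrices.

Howe [5] found individual $Q$-matrices of degree zero, and Naiman and Stone [10] gave a homological test for the $Q$-property of a single matrix. These results do not control a whole component. Indeed, Kelly and Watson [8] showed that a $Q$-matrix with nonzero principal minors can be a limit of matrices outside $Q$. Moreover, by Hopf's theorem, a map of degree zero can be deformed into one that is not onto if nonlinear deformations are allowed. One might therefore expect that every $J$-matrix of degree zero can be deformed within $J$ until it ceases to be a $Q$-matrix.

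In this note we show that this is false on the orthant in every sufficiently large order. Thus continuation within $J$ yields existence theorems that the degree does not. We also show that, for each fixed integer $d$, the number of solvable components of degree $d$ is $2^{\Theta(n^3)}$ as $n\to\infty$. The same is true of the number of all components. We know of no earlier example of a solvable component of degree zero, and of no earlier estimate of these numbers.

## 2. Notations and definitions

Except in Lemma 3.1, we take $S=R^n_+$. We write $J_n$ for the set of $J$-matrices of order $n$, $e_i$ for the unit vectors, and $\mathbf 1$ for a vector of ones. The principal submatrix of $A$ on $\alpha\subset\{1,\dots,n\}$ is $A_\alpha$.

The set $J_n$ is open, by compactness of the unit simplex. It contains every matrix whose principal minors are all nonzero, so it is also dense.

The *degree* $\deg A$ of $A\in J_n$ is the Brouwer degree of $z\mapsto\min(z,Az)$ on a ball about the origin. It is constant on each component. We use the following formula [2, Chapter 6], [3]. Suppose that for some $q$ the system (1.1) has finitely many solutions, each with $z+Az-q>0$. Then $\deg A$ is the sum of $\operatorname{sgn}\det A_\alpha$ over their supports $\alpha$, where the empty support contributes $1$.

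A *Metzler matrix* is a square matrix $M$ with nonnegative off-diagonal entries. Let $\mu(M)$ be the largest real part of its eigenvalues. The following facts are standard [1, Chapters 2 and 6].

(i) The number $\mu(M)$ is an eigenvalue with nonnegative left and right eigenvectors, which are positive if all off-diagonal entries are positive. An eigenvalue with a positive eigenvector equals $\mu(M)$. The function $\mu$ is continuous and does not increase on passing to a principal submatrix.

(ii) These conditions are equivalent: $\mu(M)<0$; $Mz<0$ for some $z>0$; the leading principal minors of $-M$ are positive; $M$ is nonsingular and $-M^{-1}\ge0$.

For a Metzler matrix $A$, put

$$\Delta(A)=\{\emptyset\}\cup\{\alpha\ne\emptyset:\mu(A_\alpha)<0\}.$$

By (i) this is a simplicial complex. It is analogous to the complex of permitted sets in [4]. Its members are called *faces*, and its two-element members *edges*.

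Suppose also that the diagonal of $A$ is negative. Let $B$ have zero diagonal and entries $b_{ij}=a_{ij}/|a_{ii}|$ for $i\ne j$. By (ii), a nonempty $\alpha$ is a face exactly when $B_\alpha$ has spectral radius less than $1$.

A *cycle* $(i_1i_2\dots i_\ell)$ is a cyclically ordered list of $\ell\ge2$ distinct indices. Its *weight* is

$$\pi(i_1i_2\dots i_\ell)=b_{i_1i_2}b_{i_2i_3}\cdots b_{i_\ell i_1}.$$

Thus $\{i,j\}$ is an edge exactly when $\pi(ij)<1$. A cycle of length three is *heavy* if its weight exceeds $1$ and its three pairs are edges.

Let $\{i,j\}$ be an edge. A *clamp* on the ordered pair $(i,j)$ consists of sixteen further distinct indices, namely $k,r,s,x,y$ and a set $U$ of eleven, such that the sets

$$\{i,j,s,x\},\qquad \{i,j,r,y\},\qquad \{r,s\}\cup U,\qquad \{x,y\}\cup U \tag{2.1}$$

are faces and the cycles

$$(ijk),\qquad (irs),\qquad (jxy),\qquad (xsu),\qquad (ryu)\qquad (u\in U) \tag{2.2}$$

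are heavy.

A Metzler $J$-matrix with negative diagonal is *locked* if, for every edge $\{i,j\}$, we have $\pi(ij)\le1/7$ and both $(i,j)$ and $(j,i)$ have clamps.

## 3. Preliminary results

The first lemma is a form of the familiar homotopy for regular matrices.

**LEMMA 3.1.** *Let $S$ be a pointed, closed, convex cone. Every matrix satisfying the hypotheses of* [11, Theorem 4.2] *lies in the component of $J$ containing $I$.*

**Proof.** Let $A$ and $p$ satisfy those hypotheses, and let $\tau>0$. Suppose that $z\neq0$ solves (1.1) for the matrix $A+\tau pp^T$ and $q=0$. Then $z/(\tau p^Tz)$ solves it for $A$ and $q=-p$, which is excluded. Hence $A+\tau pp^T\in J$ for all $\tau\ge0$. For large $\tau$ its quadratic form is positive on $S\setminus\{0\}$. The matrices with this property form a convex subset of $J$ containing $I$. ∎

**LEMMA 3.2.** *A Metzler matrix $A$ belongs to $J_n$ if, and only if, $\mu(A_\alpha)\ne0$ for every nonempty $\alpha$. In that case*

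$$\deg A=\sum_{\alpha\in\Delta(A)}(-1)^{|\alpha|}. \tag{3.1}$$

**Proof.** If $\mu(A_\alpha)=0$, a nonnegative null vector of $A_\alpha$, extended by zeros, is a nonzero solution for $q=0$. Conversely, such a solution with support $\alpha$ gives a positive null vector of $A_\alpha$, so $\mu(A_\alpha)=0$.

Now take $q=-\mathbf 1$. A solution with nonempty support $\alpha$ satisfies $A_\alpha z_\alpha=-\mathbf 1$, so $\alpha$ is a face. Each face supports exactly one solution, given by $z_\alpha=-A_\alpha^{-1}\mathbf 1>0$, and the entries of $Az+\mathbf 1$ outside $\alpha$ are at least $1$. Since $\operatorname{sgn}\det A_\alpha=(-1)^{|\alpha|}$ for a face, (3.1) follows. ∎

**LEMMA 3.3.** *Let $n\geq2$, and let $A\in J_n$ be a Metzler matrix with negative diagonal. If the index $n$ lies in no edge, then for every $q$ the system (1.1) has a solution with at most two nonzero entries.*

**Proof.** After scaling the rows, we may assume that all diagonal entries are $-1$. For $j<n$ we have $a_{jn}a_{nj}\geq1$, and Lemma 3.2 excludes equality.

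Choose $i<n$ to maximise $q_i/a_{in}$, and put $\tau_0=\max(0,q_i/a_{in})$. For $\tau\ge\tau_0$, the numbers $\eta_j(\tau)=\tau a_{jn}-q_j$, $j<n$, are nonnegative. Hence both

$$z^1(\tau)=\tau e_n\qquad\text{and}\qquad z^2(\tau)=\tau e_n+\eta_i(\tau)e_i$$

are nonnegative and satisfy the conditions of (1.1) in the first $n-1$ rows. The last entries of $Az-q$ are, respectively,

$$f(\tau)=-\tau-q_n,\qquad g(\tau)=f(\tau)+a_{ni}\eta_i(\tau).$$

Here $f$ has slope $-1$, and $g$ has slope $a_{ni}a_{in}-1>0$.

If $g(\tau_0)\le0$, then $g$ vanishes at some $\tau\geq\tau_0$, and $z^2(\tau)$ is a solution. If $g(\tau_0)>0$ and $\tau_0=0$, then $z^2(0)$ is a solution. In the remaining case $\eta_i(\tau_0)=0$, so $f(\tau_0)=g(\tau_0)>0$. Then $f$ vanishes at some $\tau>\tau_0$, and $z^1(\tau)$ is a solution. ∎

**REMARK 3.4.** These lemmas explain an example that goes back to Howe [5]:

$$\begin{bmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{bmatrix}.$$

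Its complex is the boundary of a triangle together with an isolated point, so it is a $Q$-matrix of degree zero. However, $a_{12}$ can be lowered to zero, and slightly beyond, without leaving $J_4$. The lemmas then no longer apply. Clamps are designed to prevent such an escape.

**LEMMA 3.5.** *Let $A$ be a Metzler matrix with negative diagonal.*

*(a) If $\alpha$ is a face and $v\in\alpha$, the cycles in $\alpha$ through $v$ have total weight less than $1$.*

*(b) If every cycle in $\alpha$ has weight less than $1/|\alpha|!$, then $\alpha$ is a face.*

*(c) If $\{i,j\}$ is an edge and $\{i,j,k\}$ is not a face, then*

$$\pi(ij)+\pi(jk)+\pi(ki)+\pi(ijk)+\pi(ikj)\ge1 .$$

**Proof.** *(a)* Let $\phi$ be the total weight. Different sequences of cycles through $v$ give different closed walks from $v$. Therefore $\sum_{m\geq0}\phi^m\le\sum_{m\geq0}(B_\alpha^m)_{vv}<\infty$.

*(b)* Expand a principal minor of $I-B_\alpha$ over permutations. The identity contributes $1$. There are fewer than $|\alpha|!$ other terms, and each is, up to sign, a nonempty product of cycle weights. So the minor is positive.

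*(c)* The first two leading minors of $I-B_{\{i,j,k\}}$ are positive, so its determinant is not. That determinant is $1$ minus the displayed sum. ∎

**LEMMA 3.6.** *Let $\mathcal O\subset R^{n\times n}$ be an open, convex set of Metzler matrices. The degrees of the $J$-matrices in $\mathcal O$ form an interval of integers.*

**Proof.** The principal minors are pairwise nonproportional irreducible polynomials. The algebraic set $\Sigma$ on which at least two of them vanish therefore has codimension at least two, and $\mathcal O\setminus\Sigma$ is connected.

Near a point of $\mathcal O\setminus\Sigma$, all but at most one of the numbers $\mu(A_\alpha)$ keep a constant nonzero sign. By (3.1), the degrees of nearby $J$-matrices differ by at most $1$.

Suppose that an integer $d$ is not attained. Then near each point of $\mathcal O\setminus\Sigma$ the degrees are all above $d$ or all below $d$. Since $J_n$ is dense, these alternatives divide $\mathcal O\setminus\Sigma$ into two disjoint open sets, so one of them is empty. As $J_n$ is open and the degree is locally constant on it, all degrees attained in $\mathcal O$ lie on one side of $d$. ∎

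The next lemma will be used to manufacture clamps. A *labelling* of a graph assigns to each oriented edge an integer $\kappa(v,v')=-\kappa(v',v)$ between $-14$ and $14$. The *exponent* of an oriented edge is $4-\kappa(v,v')$. The exponent $E(C)$ of a cycle $C$ is the sum of the exponents along it.

**LEMMA 3.7.** *Let $\sigma$ be an integer with $|\sigma|\le14$. The complete graph on the eighteen symbols $i,j,k,r,s,x,y$ and $u\in U$ has a labelling $\kappa_\sigma$, with $\kappa_\sigma(i,j)=\sigma$, such that*

*(a) $E(C)\le-1$ for each cycle $C$ in (2.2), and*

*(b) $E(C)\ge1$ for each cycle $C$ contained in one of the sets (2.1).*

**Proof.** First let $\sigma=0$. Use the following labels, their negatives on the reversed edges, and $0$ elsewhere.

| oriented edges | label | exponent |
|---|---|---|
| $jk,\ ki$ | $7$ | $-3$ |
| $jx,\ xs,\ si,\ ir,\ ry,\ yj$ | $5$ | $-1$ |
| $su,\ ur,\ yu,\ ux\quad(u\in U)$ | $4$ | $0$ |
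| $rs,\ xy$ | $3$ | $1$ |

Every other oriented edge has exponent at least $4$. The cycle $(ijk)$ has exponent $-2$, and the other cycles in (2.2) have exponent $-1$.

In $\{i,j,s,x\}$, the oriented edges of exponent below $4$ form the path $j\to x\to s\to i$. A cycle must use some other oriented edge, so its exponent is at least $4-3=1$. The same holds in $\{i,j,r,y\}$, with the path $i\to r\to y\to j$.

In each of $\{r,s\}\cup U$ and $\{x,y\}\cup U$, all exponents are nonnegative, and the oriented edges of exponent $0$ contain no cycle. This proves *(b)*.

For general $\sigma$, choose integers $\theta_i,\theta_j$ between $-7$ and $7$ with $\theta_i-\theta_j=\sigma$, and put $\theta_v=0$ for the other symbols. Add $\theta_v-\theta_{v'}$ to the label of each $(v,v')$. The exponents of cycles are unchanged, and all labels remain between $-14$ and $14$. ∎

We shall also need a theorem of Warren.

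**THEOREM 3.8** [14, Theorem 2]. *Given $m$ real polynomials of degree at most $D$ in $\ell$ variables, the set on which none of them vanishes has at most $2(2D)^\ell\sum_{k=0}^{\ell}2^k\binom mk$ connected components.*

## 4. Solvability on whole components

**THEOREM 4.1.** *Let $A\in J_n$ be locked. Then every matrix $A'$ in the component of $A$ has negative diagonal entries and positive off-diagonal entries, and satisfies $\Delta(A')=\Delta(A)$.*

**Proof.** Put $\Delta=\Delta(A)$, and let $\Theta$ be the set of heavy cycles of $A$. By Lemma 3.5*(a)*, the index set of a cycle in $\Theta$ is not in $\Delta$.

Let $\mathcal K$ be the set of Metzler matrices $A'\in J_n$ with $\Delta(A')=\Delta$ whose weights satisfy

$$\pi(ij)\le\tfrac17\ \text{ for every edge }\{i,j\},\qquad \pi(C)\ge\tfrac12\ \text{ for every }C\in\Theta. \tag{4.1}$$

The weights are defined because $\Delta$ contains all singletons, which makes the diagonal of $A'$ negative. Clearly $A\in\mathcal K$.

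The set $\mathcal K$ is closed in $J_n$. Indeed, a limit $A'\in J_n$ of members of $\mathcal K$ is a Metzler matrix, and no $\mu(A'_\alpha)$ vanishes by Lemma 3.2. Hence $\Delta(A')=\Delta$, and (4.1) passes to the limit.

To prove that $\mathcal K$ is open, fix $A'\in\mathcal K$. All weights below are those of $A'$. We first show that the inequalities (4.1) are strict.

Let $(ijk)\in\Theta$. Then

$$\pi(ijk)\,\pi(ikj)=\pi(ij)\,\pi(jk)\,\pi(ki)\le\tfrac1{343},$$

so $\pi(ikj)\le2/343$. Lemma 3.5*(c)* now gives

$$\pi(ijk)\ge1-\tfrac37-\tfrac2{343}>\tfrac12 .$$

Next let $\{i,j\}$ be an edge, and take a clamp of $A$ on $(i,j)$. For each $u\in U$ we have the identity

$$\pi(ij)\,\pi(irs)\,\pi(jxy)\,\pi(xsu)\,\pi(ryu)=\pi(sijx)\,\pi(yjir)\,\pi(rsu)\,\pi(xyu). \tag{4.2}$$

Both sides are the product of the entries of $B$ in the fourteen positions

$$ij,\ ji,\ ir,\ rs,\ si,\ jx,\ xy,\ yj,\ xs,\ su,\ ux,\ ry,\ yu,\ ur .$$

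The four cycles of length three on the left belong to $\Theta$, so the left side is at least $\pi(ij)/16$. The sets (2.1) are faces of $A'$, so Lemma 3.5*(a)* gives

$$\pi(sijx)<1,\qquad \pi(yjir)<1,\qquad \sum_{u\in U}\pi(rsu)<1,\qquad \sum_{u\in U}\pi(xyu)<1 .$$

For some $u\in U$ we thus have $\pi(rsu)+\pi(xyu)<2/11$, and hence $\pi(rsu)\pi(xyu)<1/121$. Using this $u$ in (4.2), we obtain

$$\pi(ij)\le\tfrac{16}{121}<\tfrac17 .$$

Every off-diagonal entry $a'_{ij}$ is positive. If $\{i,j\}$ is not an edge, this follows from $\pi(ij)\ge1$. If it is an edge, it follows from $\pi(ijk)\geq1/2$, where $k$ comes from the clamp on $(i,j)$.

Consequently, every matrix close to $A'$ is a Metzler matrix, has the same nonzero signs of all $\mu(A'_\alpha)$, and satisfies (4.1). By Lemma 3.2 it belongs to $\mathcal K$. Thus $\mathcal K$ is open and closed in $J_n$, and so contains the component of $A$. ∎

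We can now prove the main theorem.

**THEOREM 4.2.** *There is an $n_0$ such that the following hold for $S=R^n_+$ and every $n\ge n_0$.*

*(a) For each integer $d$ with $|d|\le2^{n/7}$, and in particular for $d=0$, the class $J_n$ has at least $2^{n^3/18000}$ solvable components of degree $d$. They can be chosen so that, for every matrix in them and every $q$, the system (1.1) has a solution with at most two nonzero entries, although no matrix in them satisfies the hypotheses of* [11, Theorem 4.2].

*(b) The class $J_n$ has at most $2^{n^3}$ components.*

**Proof.** Put $h=\lfloor n/26\rfloor$ and $\lambda=h^{-1/4}$. Throughout, $n$ is sufficiently large. Partition $\{1,\dots,n-1\}$ into sets $W,V,Z$ with

$$|W|=4h-4,\qquad |V|=h,\qquad |Z|=m=n-5h+3>21h .$$

The set $V$ will supply the clamps, $W$ will distinguish the components, and $Z$ will adjust the degree.

*Step 1: a labelled graph.* Define a graph $G$ on $\{1,\dots,n\}$ as follows. Each of $W$ and $Z$ is a clique with all labels $0$. There are no edges between $W$ and $Z$, and the index $n$ is isolated. Each remaining pair meets $V$. Independently, make it an edge with probability $1/26$, and in that case give it one of the $29$ labels uniformly at random.

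We claim that some outcome has both of the following properties.

(G1) Each oriented edge $(i,j)$, with label $\sigma$ say, extends by sixteen indices of $V$ to a copy of the labelled graph $\kappa_\sigma$ of Lemma 3.7.

(G2) At most $2he^{h+1}$ cliques meet $V$.

For (G1) we use the usual extension argument for random graphs. Fix distinct $i,j<n$, and choose $\lfloor(h-2)/16\rfloor$ disjoint ordered $16$-tuples in $V\setminus\{i,j\}$. Condition on $(i,j)$ being an edge with a given label. Each tuple involves $152$ further pairs, all meeting $V$, and different tuples involve different pairs. The tuples therefore succeed independently, each with probability $\delta=(26\cdot29)^{-152}$. So (G1) fails with probability at most

$$n^2(1-\delta)^{\lfloor(h-2)/16\rfloor},$$

which tends to zero.

An index $v\in V$ with $n_v$ neighbours lies in at most $2^{n_v}$ cliques. The expectation of $2^{n_v}$ is at most $(1+1/26)^n\le e^{h+1}$. By Markov's inequality, (G2) holds with probability at least $1/2$. This proves the claim, and we fix such a graph $G$.

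*Step 2: a box of locked matrices.* Let $\mathcal O$ be the open, convex set of matrices satisfying

$$
\begin{aligned}
-2&<a_{ii}<-\tfrac12 &&\text{for all } i,\\
\tfrac12\lambda^{4-\kappa(i,j)}&<a_{ij}<2\lambda^{4-\kappa(i,j)} &&\text{if }\{i,j\}\text{ is an edge of }G,\\
2&<a_{ij} &&\text{for all other } i\ne j .
\end{aligned}
$$

For $A\in\mathcal O$, a cycle $C$ of length $\ell$ in $G$ satisfies

$$4^{-\ell}\lambda^{E(C)}<\pi(C)<4^{\ell}\lambda^{E(C)}. \tag{4.3}$$

In particular, $\pi(ij)<16\lambda^8<1/7$ on the edges of $G$, while $\pi(ij)>1$ on all other pairs. Hence the edges of $\Delta(A)$ are exactly those of $G$.

Consider a copy of $\kappa_\sigma$ supplied by (G1). By Lemma 3.7 and (4.3), its cycles (2.2) have weight greater than $\lambda^{-1}/64>1$, so they are heavy. Each of its sets (2.1) has at most $13$ elements, and each cycle in such a set has weight less than $4^{13}\lambda<1/13!$. By Lemma 3.5*(b)* these sets are faces. The copy is thus a clamp.

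Therefore every $A\in\mathcal O\cap J_n$ is locked. By Theorem 4.1, every matrix in its component is a Metzler matrix with negative diagonal and with complex $\Delta(A)$, in which $n$ is isolated. Lemma 3.3 shows that the component is solvable, with solutions having at most two nonzero entries. It does not contain $I$, so by Lemma 3.1 none of its matrices satisfies the hypotheses of [11, Theorem 4.2].

*Step 3: many different complexes.* We use a binary coding of the kind employed in counting threshold functions. Divide $W$ into two sets $X,Y$ of $h$ indices each and $h-2$ pairs $\{f_t,f'_t\}$, $1\le t\le h-2$.

Let $\nu=(\nu_{kl})$, $k\in X$, $l\in Y$, be an array of integers with $0\le\nu_{kl}<2^{h-2}$. Define a matrix $P$ indexed by $W$ by

$$P_{kf_t}=2^{t-1},\qquad P_{kl}=-\nu_{kl}-\tfrac12\qquad(k\in X,\ l\in Y,\ 1\le t\le h-2),$$

with all other entries zero. For small $\varepsilon>0$, the matrix

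$$M=h^{-1}\mathbf 1\mathbf 1^T-I+\varepsilon P$$

satisfies the inequalities imposed by $\mathcal O$ on the block $A_W$, because $\lambda^4=1/h$.

Call $\alpha$ a *test set* for $(k,l)$ if it consists of $k$, $l$ and one index from each pair. Then $|\alpha|=h$. Put $\omega(\alpha)=\sum_{f_t\in\alpha}2^{t-1}$. We have

$$M_\alpha\mathbf 1=\varepsilon\left(\omega(\alpha)-\nu_{kl}-\tfrac12\right)e_k .$$

Multiplying by a positive left eigenvector of $M_\alpha$, we see that $\mu(M_\alpha)$ has the sign of $\omega(\alpha)-\nu_{kl}-\frac12$. As $\alpha$ runs through the test sets for $(k,l)$, the number $\omega(\alpha)$ takes each value $0,\dots,2^{h-2}-1$ once. So exactly $\nu_{kl}+1$ of these sets are faces.

Choose an open ball about $M$ on which all these signs persist, and let $\mathcal O_\nu$ consist of those $A\in\mathcal O$ for which $A_W$ lies in the ball. Then $\mathcal O_\nu$ is nonempty, open and convex. For $A\in\mathcal O_\nu$, the complex $\Delta(A)$ determines $\nu$.

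By Theorem 4.1, $J$-matrices from different sets $\mathcal O_\nu$ lie in different components. The number of arrays is $2^{(h-2)h^2}$, which exceeds $2^{n^3/18000}$ because $26^3<18000$.

*Step 4: prescribing the degree.* Fix $\nu$, and let $A\in\mathcal O_\nu\cap J_n$. Every face is a clique of $G$. A face not contained in $Z$ is therefore contained in $W$, or meets $V$, or equals $\{n\}$. By (G2) and (3.1),

$$\Bigl|\deg A-\sum_{\alpha\in\Delta(A),\ \alpha\subset Z}(-1)^{|\alpha|}\Bigr|\le 2^{4h-4}+2he^{h+1}+1\le16^h. \tag{4.4}$$

For each $g\in\{h-1,h\}$, the set $\mathcal O_\nu$ contains a matrix with

$$A_Z=\left(g+\tfrac12\right)^{-1}\mathbf 1\mathbf 1^T-I .$$

For nonempty $\alpha\subset Z$ we then have $\mu(A_\alpha)=|\alpha|/(g+\frac12)-1\neq0$. So the faces in $Z$ are the sets of size at most $g$, and this remains true after a small perturbation into $J_n$. The sum in (4.4) is then

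$$\sum_{t=0}^{g}(-1)^t\binom mt=(-1)^g\binom{m-1}{g}.$$

Its absolute value is at least $((m-1)/g)^g\ge21^{h-1}>20^h+16^h$, and the two choices of $g$ give opposite signs.

Thus $\mathcal O_\nu$ contains $J$-matrices of degree above $20^h$ and of degree below $-20^h$. By Lemma 3.6 it contains a $J$-matrix of every degree between these. Since $20^h\ge2^{n/7}$, Steps 2 and 3 now give *(a)*.

*Step 5: the upper bound.* Each component of $J_n$ is open, so it contains a matrix with nonzero principal minors. It therefore contains a whole component of the set of such matrices. Apply Theorem 3.8 to the $2^n-1$ principal minors, with $D=n$ and $\ell=n^2$. The number of components of $J_n$ is at most

$$2(4n)^{n^2}\left(\frac{e\,2^n}{n^2}\right)^{n^2}=2\left(\frac{4e}{n}\right)^{n^2}2^{n^3}\le2^{n^3}.$$

This proves *(b)*. ∎

**REMARK 4.3.** Theorem 4.1 and Lemma 3.3 hold without any assumption that $n$ is large. Together they give a finite list of inequalities on one matrix which certifies that its entire component is solvable. The proof that such matrices exist in degree zero needs an extremely large $n$, and we have not tried to optimise either $n_0$ or the constants. We do not know the least order in which a solvable component of degree zero occurs, or whether $J_n$ has $2^{(1-o(1))n^3}$ components.
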